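# The Sharp Order of the Coherence Threshold for Reweighted Least Squares in Weighted r-Norm Minus 1-Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang et al. [J. Comput. Math., 43 (2025), 43–62] gave a coherence condition under which global minimizers of the weighted $\ell_r-\ell_1$ problem recover $s$-sparse vectors in $\mathbb R^N$. We determine how far such a guarantee extends to the reweighted least squares algorithm used to solve the problem. Let $0<r<1$, and let the algorithm start at the least squares solution and reduce its smoothing parameter by Chartrand–Yin continuation. The critical order of the coherence $\mu$ is
$$\mu_*=\frac1s\Big(\frac sN\Big)^{\frac{1-r}{3-2r}}.$$
If $\mu\le c(r)\mu_*$ and the weight obeys $\alpha^{1/r}N^{1/2}\le1$, the algorithm, with a large finite cap on the length of each stage, recovers every nonzero $s$-sparse signal from exact data. Under small noise, with tuned regularization and a final thresholding, the error is proportional to the noise level. Conversely, for $s\ge2$ and large $N/s$, we construct matrices with $\mu\le C(r)\mu_*$ on which it fails for every $\alpha\in[0,1]$ and every sufficiently small regularization parameter, when the cap is large or absent. For large $N$ these matrices satisfy the condition of Huang et al.

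*Mathematics subject classification:* 65K10, 90C26, 94A12.

*Key words:* Compressed sensing, Mutual coherence, Iteratively reweighted least squares, Lower bound.

## 1. Introduction

Compressed sensing [4, 7] seeks a sparse vector from few linear measurements
$$y=Ax+z. \tag{1.1}$$
Here $A\in\mathbb R^{m\times N}$ has columns $A_i$ of unit length, $x$ has at most $s$ nonzero entries, and $\|z\|_2\le\epsilon$. A computable measure of the quality of $A$ is its mutual coherence
$$\mu=\max_{i\ne j}|\langle A_i,A_j\rangle|.$$
For $\ell_1$ minimization, the sharp condition for stable recovery is $\mu<1/(2s-1)$, see [3].

Zhou and Yu [16] proposed the non-convex model
$$\min_{v}\ \|v\|_r^r-\alpha\|v\|_1^r\quad\text{s.t.}\quad\|Av-y\|_2\le\epsilon. \tag{1.2}$$
Huang et al. [8] proved that its global minimizers recover $x$ stably if
$$\mu<\kappa(s;r,\alpha,N),\qquad s>1,\qquad\alpha^{1/r}N^{1/2}<1. \tag{1.3}$$
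In this range $\kappa$ has order $s^{-1/r}$, uniformly in $N$. Null space conditions for global minimizers of general concave symmetric penalties are given in [14].

The computations in [8, 16] use iteratively reweighted least squares (IRLS) with an inner difference-of-convex loop, which need not find a global minimizer. For $r=1$, IRLS converges globally under null space conditions [6, 9], although a poor smoothing rule can make it fail [1]. For $r<1$, the results of [6, 10, 12] concern local convergence, critical points, or recovery under assumptions on the limit. Closest to our sufficient condition is the work of Mohimani et al. [11]. They proved global convergence of a different continuation method, smoothed $\ell_0$, under an $\ell_2$ null space condition. We borrow their strategy of carrying a sublevel set from one smoothing level to the next. We also use the standard quadratic majorization behind IRLS [6, 10].

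This paper shows that the coherence needed by the algorithm has order
$$\mu_*=\frac1s\Big(\frac sN\Big)^{\gamma},\qquad\gamma=\frac{1-r}{3-2r}. \tag{1.4}$$
The two bounds match up to constants depending only on $r$ when $0<r<1$, $s\ge2$, $N/s$ is large, $\alpha^{1/r}N^{1/2}\le1$, and the continuation rule of Definition 2.1 is used with a large cap. For example, $\mu_*=s^{-3/4}N^{-1/4}$ when $r=1/2$. We are not aware of an earlier determination of this order for any $r<1$, even for $\alpha=0$.

Section 2 defines the algorithm and states auxiliary lemmas. Section 3 contains the main results, and Section 4 the extremal matrices. The proofs are in Section 5, and Section 6 concludes.

## 2. Preliminaries

Throughout, $0<r<1$, and $C$ denotes positive constants depending only on $r$. Let $S$ be a set of $s$ indices containing the support of $x$. The vector $v_T$ agrees with $v$ on $T$ and vanishes elsewhere, and $H_s(v)$ retains $s$ entries of $v$ of largest modulus. Put
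$$\|v\|_{(s)}=s^{-1/2}\max_{|T|=s}\|v_T\|_2,\qquad \|v\|_w^2=\sum_jw_jv_j^2 .$$

**Definition 2.1 (the algorithm).** Fix $\alpha\in[0,1]$, $\lambda\ge0$ and a cap $M\in\mathbb N\cup\{\infty\}$. Start with $x^0=A^\dagger y$ and any $\eta_0\ge\|x^0\|_2$. Given $x^k$ and $\eta_k$, consider
$$\min_v\ \sum_j\frac{v_j^2}{((x_j^k)^2+\eta_k^2)^{1-r/2}}-\alpha\|x^k\|_1^{r-1}\langle\sigma,v\rangle+\frac1{2\lambda}\|Av-y\|_2^2. \tag{2.1}$$
For $\lambda=0$ the last term means the constraint $Av=y$.

The inner loop starts at $0$ or $x^k$. It repeatedly replaces its current point by the solution of (2.1), with $\sigma$ the sign vector of that point and $\operatorname{sign}0=0$. After any positive finite number of rounds, its output is $x^{k+1}$.

Steps with a common value of $\eta_k$ form a *stage*, and this value is its *level*. The stage ends if
$$\|x^{k+1}-x^k\|_2<\eta_k/100, \tag{2.2}$$
or if it has lasted $M$ steps. In that case $\eta_{k+1}=\eta_k/\sqrt{10}$. Otherwise $\eta_{k+1}=\eta_k$.

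The iteration is (4.3)–(4.4) of [8], with smoothing parameter $\varepsilon_k=\eta_k^2$. That paper specifies neither the starting point nor the update of $\varepsilon_k$. We use a scale-invariant form of the choices of Chartrand and Yin [5], with an optional cap.

Define
$$\omega(t)=(1+t^2)^{r/2-1},\qquad\psi(t)=\tfrac2r\big[(1+t^2)^{r/2}-1\big].$$

**Lemma 2.1.** *For all real $t,t'$ and all $\ell\ge1$,*
$$\tfrac12\min\{t^2,|t|^r\}\le\omega(t)t^2\le\psi(t)\le\min\{t^2,\tfrac2r\omega(t)t^2\},\qquad\omega(t)|t|\le\min\{1,|t|^{r-1}\}, \tag{2.3}$$
$$\psi(t')\le\psi(t)+\omega(t)(t'^2-t^2),\qquad\psi(\ell t)\le\ell^2\psi(t),\qquad|\psi(t')-\psi(t)|\le\tfrac2r|t'-t|^r, \tag{2.4}$$
$$\psi(t')\le10^{-4}\psi(t)+C\omega(t)t'^2. \tag{2.5}$$

**Lemma 2.2.** *If $s\mu\le1/2$, then every $g\in\mathbb R^N$ satisfies*
$$\|g\|_{(s)}\le\mu\|g\|_1+\sqrt{2/s}\,\|Ag\|_2,\qquad\|g\|_1\le2\|g_{S^c}\|_1+\sqrt{8s}\,\|Ag\|_2. \tag{2.6}$$

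**Lemma 2.3.** *Let $A$ have full row rank. For positive weights $w$, let $L_wy$ be the solution of $Ag=y$ with least $\|g\|_w$.*

*(i) (Stewart [13]) There is $\chi<\infty$ such that $\|L_wy\|_1\le\chi\|y\|_2$ for all $w$ and $y$.*

*(ii) For each $y_0\ne0$ there are $\tau_0,H>0$ with the following property. If $\|Av-y_0\|_2\le\tau_0$, $\eta>0$ and $w_j=\omega(v_j/\eta)$, then $\|L_wy_0\|_w^2\le H\eta^{2-r}$.*

## 3. Main Results

We first give the sufficient condition. Put $B=(N/s)^{1/(3-2r)}$, so that $s\mu_*=B^{r-1}$.

**Theorem 3.1.** *There is $c=c(r)\in(0,1)$ with the following property. Let $1\le s\le N$, let $x\neq0$ be $s$-sparse, and suppose that*
$$\mu\le c\mu_*,\qquad\alpha^{1/r}N^{1/2}\le1,\qquad\|z\|_2\le\epsilon\le c\|x\|_\infty/N .$$
*Run the algorithm with $M\ge4B$ and $\lambda=\frac c2B\eta_*^{2-r}$, where $\eta_*=\epsilon/(B\sqrt{cs})$. Then*
$$\|x^k-x\|_{(s)}\le B\eta_k\qquad\text{whenever }\ \eta_*\le\eta_k\le\|x\|_\infty/B. \tag{3.1}$$
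*If in addition $M<\infty$ or $\alpha=0$, the following hold.*

*(a) If $\epsilon=0$, then $x^k\to x$.*

*(b) If $\epsilon>0$, some $\eta_k$ lies in $[\eta_*,\sqrt{10}\eta_*)$, and for each such $k$,*
$$\|H_s(x^k)-x\|_2\le10\epsilon/\sqrt c.$$

The next theorem shows that the coherence condition can be relaxed by at most a constant factor.

**Theorem 3.2.** *Let $a=r^2/3000$, $s\ge2$ and $16\mu_*/a\le\mu_0\le a/s$. There exist*

- *a matrix $A\in\mathbb R^{m\times N}$ with unit columns, $\mu\le\mu_0$, $m<N$ and $m\le C\mu_0^{-2}\log N$,*
- *an $s$-sparse vector $x$ equal to $1$ on a set $S_0$ of $s-1$ indices,*
- *numbers $\lambda_0>0$ and $M_0<\infty$,*

*with the following property. For $y=Ax$, every run of the algorithm with $\alpha\in[0,1]$, $\lambda\in[0,\lambda_0]$ and $M_0\le M\le\infty$ satisfies*
$$|x_i^k|\le\eta_k\qquad\text{for all } i\in S_0,\text{ whenever }\eta_k\le1. \tag{3.2}$$
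*In particular, $x^k$ does not converge to $x$.*

**Remark 3.1.** The interval for $\mu_0$ is nonempty once $N/s$ exceeds a constant depending on $r$. The example has $\mu<1/(2s-1)$, so $\ell_1$ minimization recovers $x$. Its number of rows is nearly minimal, since the Welch bound [15] gives $m\ge1/(2\mu^2)$ whenever $m\le N/2$.

**Remark 3.2.** The number $\kappa$ in (1.3) is the smaller root of $(1-p\mu)^2=q(\mu^2+\mu)$, where
$$p=s-1+2^{1/r-1}s^{1/r},\qquad q=2^{2/r-2}\alpha^{2/r}N\le2^{2/r-2}.$$
Thus $\min\{1/(2p),1/(8q)\}\le\kappa\le1/p$, and $\kappa$ has order $s^{-1/r}$. It is comparable to $\mu_*$ exactly when $N$ has order $s^{(3-r)/r}$. When $N$ is below a small multiple of this value, (1.3) implies the coherence condition of Theorem 3.1. When $N$ is above a large multiple, Theorem 3.2 gives matrices satisfying (1.3) on which the algorithm fails. For $r=1/2$ the transition is at $N\asymp s^5$.

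**Remark 3.3.** The exponent has a simple informal explanation. Measure the smoothed penalty $E$ outside $S$ in units of the current level. For $\alpha=\lambda=0$, stationarity forces
$$E\lesssim s\mu\sqrt{NE}+s(\mu E)^{1/r}.$$
This excludes the range $(s\mu)^2N\ll E\ll s(s\mu)^{-1/(1-r)}$, which continuation cannot cross. The range is nonempty precisely when $\mu\ll\mu_*$.

**Remark 3.4.** For $N^{-r/2}<\alpha\le1$ we prove only the negative result. The numbers $\lambda_0$ and $M_0$ depend on the matrix, and Theorem 3.2 makes no claim about schedules that cut the stages short.

## 4. Measurement Matrix Construction

Under the assumptions of Theorem 3.2, put
$$n=s-1,\qquad K=\lceil1/(an\mu_0)\rceil,\qquad Q=\lceil K^{1/(1-r)}\rceil .$$
Then
$$a^{-2}\le K\le\frac{2}{an\mu_0}\le\frac14(N/s)^\gamma. \tag{4.1}$$

By a *simplex* we mean $nK$ unit vectors with mutual inner products $-1/(nK-1)$. Their sum is zero, and this is their only linear relation. Take orthonormal vectors $e_0,\dots,e_n$. Take also spaces $Z_1,Z_2$, orthogonal to these vectors and to each other, of dimensions $nK-1$ and $m'=\lceil4n^2K^2\log N\rceil$. The columns of $A$ are as follows.

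1. The *spike* $e_0$.
2. The *signal block* $e_1,\dots,e_n$. Its index set is $S_0$ and its sum is $y_0$.
3. The vectors $y_0/(anK)+\rho f$, where $f$ runs through a simplex in $Z_1$. They are split into $K$ *node blocks* of size $n$. Let $U_j$ be the sum of the $j$-th block, and let $V_j=U_j+\dots+U_K$.
4. For each $j\le K$, a *link block* of $nKQ$ vectors $V_j/(nK)+\rho_jf$, where $f$ runs through $Q$ simplices in $Z_2$.
5. Unit *padding* vectors in $Z_2$, bringing the number of columns to $N$.

The positive numbers $\rho,\rho_j$ normalize the columns. We identify the span of the columns with $\mathbb R^m$, so that $A$ has full row rank.

Let $\mathcal V\subset\mathbb R^N$ consist of the vectors that are constant on each block and vanish on the spike and the padding. Write $u$, $\phi_j$ and $\delta_j/Q$ for their values on the signal block, the $j$-th node block and the $j$-th link block.

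**Lemma 4.1.** *The construction is well defined, and the vectors in $Z_2$ can be placed so that $\mu\le\mu_0$. We have $m<N$, $m\le C\mu_0^{-2}\log N$ and $A^\top A\mathcal V\subset\mathcal V$. A vector $v\in\mathcal V$ solves $Av=y_0$ if and only if*
$$\delta_j=\phi_{j-1}-\phi_j\quad(1\le j\le K),\qquad\text{where }\phi_0:=a(1-u). \tag{4.2}$$

By (4.2), a weighted least squares step computes the potentials $\phi_j$ in a ladder of resistors. The force on the signal block is proportional to the current entering the ladder. The next lemma rests on the fact that this current is $O(\eta)$ at every nearly stationary point. Put
$$\Psi_\eta(v)=\eta^2\sum_l\psi(v_l/\eta).$$
By (2.4), this is nondecreasing in $\eta$.

**Lemma 4.2.** *Let $v\in\mathcal V$, $\eta>0$, $w_l=\omega(v_l/\eta)$ and $\hat v=L_wy_0$. Then $\hat v\in\mathcal V\cap[0,1]^N$. If $\|\hat v-v\|_\infty\le\eta$, then $\Psi_\eta(\hat v)\le n\eta/40$.*

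## 5. Proofs

We prove the lemmas first.

**Proof of Lemma 2.1.** We have $\psi(t)=\int_0^{t^2}(1+u)^{r/2-1}du$. The integrand is decreasing and at most one. This gives $\omega(t)t^2\le\psi(t)\le t^2$ and the first two parts of (2.4). Also $\frac r2\psi(t)=\omega(t)(1+t^2)-1\le\omega(t)t^2$. The rest of (2.3) follows by separating $|t|\le1$ from $|t|>1$. The last part of (2.4) holds because $\sqrt{1+t^2}$ is 1-Lipschitz and the $r$-th power is subadditive.

For (2.5), choose $\delta$ with $4\delta^r/r=10^{-4}$. If $|t|\le1$, then $\psi(t')\le2\omega(t)t'^2$. If $|t|>1$ and $|t'|\le\delta|t|$, then $\psi(t')\le\frac2r\delta^r|t|^r\le10^{-4}\psi(t)$. If $|t'|>\delta|t|$, then $\omega(t')\le\delta^{-2}\omega(t)$, and (2.3) applies. □

**Proof of Lemma 2.2.** For $|T|=s$ we have $\|Ag_T\|_2^2\le(1+s\mu)\|g_T\|_2^2\le2\|g_T\|_2^2$. Hence
$$\|g_T\|_2^2\le\langle Ag,Ag_T\rangle+\mu\|g\|_1\|g_T\|_1\le\big(\sqrt2\|Ag\|_2+\mu\sqrt s\|g\|_1\big)\|g_T\|_2 .$$
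This is the first inequality. The second follows from it and $\|g_S\|_1\le s\|g\|_{(s)}$. □

**Proof of Lemma 2.3(ii).** Choose $2\tau_0$ smaller than the distance from $y_0$ to each span of columns that does not contain $y_0$. Let $T=\{j:|v_j|\ge\tau_0/N\}$. Then $\|Av_T-y_0\|_2\le2\tau_0$, so $y_0$ has a representation supported on $T$. Fix one representation for each of the finitely many such sets. On $T$ we have $w_j\le(N\eta/\tau_0)^{2-r}$, and the claim follows. □

**Proof of Lemma 4.1.** By (4.1), the number of columns before padding is
$$1+n+nK+nK^2Q\le4nK^{1/\gamma}\le N.$$
Since $a^2K\ge1$, we have $1-\rho^2=1/(a^2nK^2)\le1/(nK)$. Two distinct node columns therefore have inner product
$$1-\rho^2-\frac{\rho^2}{nK-1}\in\Big[-\frac1{nK-1},0\Big].$$
It follows that $\|V_j\|_2^2\le nK$, so $\rho_j\in(0,1]$ exists. It also follows that $|\langle V_j,A_l\rangle|\le1$ for every node column $A_l$.

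Rotate the simplices and padding vectors in $Z_2$ independently and uniformly. Two independent uniform unit vectors satisfy $\mathbb P(|\langle f,f'\rangle|>t)\le2e^{-m't^2/2}$, see [2]. There are fewer than $N^2/2$ pairs. So for some choice all such inner products are at most $1/(nK)$ in modulus.

The inner products of distinct columns are now bounded in modulus by $1/(anK)$ if one is a signal column, and by $3/(nK)$ otherwise. Thus $\mu\le1/(anK)\le\mu_0$. Also $m\le n+nK+m'\le C\mu_0^{-2}\log N$. The relation $\sum_jU_j=y_0/a$ shows that $m<N$.

The $U_j$ are linearly independent, because only multiples of their sum have zero component in $Z_1$, and their sum is nonzero. The $j$-th link block sums to $QV_j$. Hence, for $v\in\mathcal V$,
$$Av=\sum_j(au+\phi_j+\delta_1+\dots+\delta_j)U_j .$$
This gives (4.2). Finally, $A^\top U_j\in\mathcal V$ for every $j$, so $A^\top A\mathcal V\subset\mathcal V$. □

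**Proof of Lemma 4.2.** The space $\mathcal V$ contains $A^\top y_0$ and is invariant under $A^\top A$ and $\operatorname{diag}w$. Therefore
$$\hat v=\lim_{t\downarrow0}(A^\top A+t\operatorname{diag}w)^{-1}A^\top y_0\in\mathcal V.$$
Let $u,\phi_j$ be the coordinates of $\hat v$. Write $w_0,w_j,\bar w_j$ for the weights on the signal, node and link blocks. By (4.2), $\hat v$ minimizes
$$\frac1n\|\hat v\|_w^2=w_0u^2+\sum_{j=1}^Kw_j\phi_j^2+\frac KQ\sum_{j=1}^K\bar w_j(\phi_{j-1}-\phi_j)^2 .$$
Put $I_j=\frac KQ\bar w_j(\phi_{j-1}-\phi_j)$ and $I_{K+1}=0$. The optimality conditions are
$$I_j-I_{j+1}=w_j\phi_j,\qquad w_0u=aI_1 .$$
Since $\hat v-\mathbf 1_{S_0}\in\ker A$, orthogonality gives $\|\hat v\|_w^2=nw_0u=naI_1$. In particular, $I_1>0$.

Backward recursion shows that all $I_1,\dots,I_K$ and $\phi_0,\dots,\phi_K$ have the sign of $\phi_K$, so they are positive. Thus $0<u<1$ and $a>\phi_0>\dots>\phi_K>0$. This proves $\hat v\in[0,1]^N$.

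Now let $\|\hat v-v\|_\infty\le\eta$. The weights $\omega(v_l/\eta)$ and $\omega(\hat v_l/\eta)$ differ by a factor of at most $3$. By (2.3),
$$w_j\phi_j\le3\eta\min\{1,(\phi_j/\eta)^{r-1}\}.$$
Let $L$ be the last index with $I_L\ge I_1/2$, and put $\iota=I_1/(2\eta)$. The $I_j$ decrease and $\bar w_j\le1$, so $\phi_j/\eta\ge(L-j)Q\iota/K$ for $j<L$. Consequently,
$$\iota\le\frac{I_1-I_{L+1}}\eta=\frac1\eta\sum_{j=1}^{L}w_j\phi_j\le3+3\Big(\frac{Q\iota}K\Big)^{r-1}\sum_{i=1}^Ki^{r-1}\le3+\frac3r\,\frac{K}{Q^{1-r}}\,\iota^{r-1}.$$
Since $Q^{1-r}\ge K$, we get $\iota\le6/r$. By (2.3) again,
$$\Psi_\eta(\hat v)\le\frac6r\|\hat v\|_w^2\le\frac{72an\eta}{r^2}\le\frac{n\eta}{40}.\qquad\square$$

**Proof of Theorem 3.1.** We first choose $D\ge1000$ large in terms of $r$, and then $c$ small in terms of $r$ and $D$. The constants $C$ depend on neither $D$ nor $c$. Recall that $N=sB^{3-2r}\ge sB$ and $s\mu\le cB^{r-1}$.

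*Step 1: normalization.* Fix a level $\eta\ge\eta_*$, and put
$$\xi=x/\eta,\qquad\bar z=z/\eta,\qquad\beta=\eta^{2-r}/(2\lambda).$$
If $\epsilon=0$, all iterates solve $Av=y$. In that case read $1/\beta=0$, omit the terms multiplied by $\beta$, and take all test vectors in $\ker A$.

For $\epsilon>0$ we have $\beta=(\eta/\eta_*)^{2-r}/(cB)$. Thus in both cases
$$1/\beta\le cB,\qquad\beta\|\bar z\|_2^2\le sB. \tag{5.1}$$
Moreover $B\eta_*\le\sqrt{c/s}\,\|x\|_\infty/N$. According as $\eta\ge B\eta_*$ or not,
$$1/\beta\le c\qquad\text{or}\qquad\|\xi\|_\infty\ge N\sqrt{s/c}. \tag{5.2}$$
For a normalized iterate $v$, with $h=v-\xi$, define
$$E(v)=\sum_{j\notin S}\psi(v_j)+\beta\|Ah-\bar z\|_2^2,\qquad J(v)=E(v)+\sum_{i\in S}\big(\psi(v_i)-\psi(\xi_i)\big).$$

*Step 2: $E$ controls the error.* We claim that if $E(v)\le\tau sB$ with $\tau\ge1$, then
$$\|h\|_{(s)}\le C\sqrt c\,\tau^{1/r}B,\qquad\|h\|_1\le CN\big(\sqrt\tau+c^{(1-r)/2}\tau^{1/r}\big). \tag{5.3}$$
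Write $b=\|h\|_{(s)}=\varrho B$. The entries in $S$ contribute at most $sb$ to $\|h\|_1$. So do the entries exceeding $b$ in modulus, since there are fewer than $s$ of them. Split the remaining entries at modulus $1$ and use (2.3). This gives
$$\|h\|_1\le2sb+\sqrt{2NE}+2b^{1-r}E\le2sB^{2-r}\big(\varrho+\sqrt\tau+\tau\varrho^{1-r}\big).$$
By (5.1), $\|Ah\|_2^2\le4c\tau sB^2$. Now (2.6) yields
$$\varrho\le2c(\varrho+\sqrt\tau+\tau\varrho^{1-r})+\sqrt{8c\tau}.$$
Hence $\varrho\le C(\sqrt{c\tau}+(c\tau)^{1/r})\le C\sqrt c\,\tau^{1/r}$. As $sB^{2-r}\le N$, both parts of (5.3) follow.

Take $\tau=\max\{1,E/(sB)\}$. By (2.4), $|J-E|\le\frac2rsb^r\le Cc^{r/2}\tau sB\le\frac12\tau sB$. Therefore
$$-sB\le J\le\tfrac32\max\{E,sB\},\qquad E\le\max\{2J,sB\}. \tag{5.4}$$

*Step 3: the effect of the linear term.* Put
$$t=\max\{1,(B/\|\xi\|_\infty)^{2-2r}\},\qquad\Gamma=tsB\ge N\|\xi\|_\infty^{2r-2}.$$
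Call $v$ *good* if $J(v)\le D\Gamma$ and $\|v\|_1\ge\|\xi\|_\infty/2$. A good point has $E(v)\le2D\Gamma$.

Let $v=x^k/\eta$ be good. Put $v'=x^{k+1}/\eta$, $h'=v'-\xi$, $w_j=\omega(v_j)$ and $\theta=\frac\alpha2\|v\|_1^{r-1}$. For some $\sigma\in[-1,1]^N$, the point $v'$ minimizes $\Phi(g)-2\theta\langle\sigma,g\rangle$, where
$$\Phi(g)=\|g\|_w^2+\beta\|A(g-\xi)-\bar z\|_2^2 .$$
Define
$$\|g\|_*^2=\|g\|_w^2+\beta\|Ag\|_2^2,\qquad q(g)=\|g_{S^c}\|_w^2+\beta\|Ag\|_2^2 .$$
We have $1/w_j\le1+|v_j|^{2-r}$ and $s/\beta\le N$. So (2.6) and the Cauchy–Schwarz inequality give $\|g\|_1^2\le C(N+\|v_{S^c}\|_1^{2-r})\,q(g)$. Since $\alpha^2\le N^{-r}$,
$$\theta^2\|g\|_1^2\le C\big[(N/\|v\|_1^2)^{1-r}+(\|h\|_1/N)^r\big]q(g).$$
Applying (5.3) with $\tau=2Dt$, we obtain
$$\theta^2\|g\|_1^2\le Pq(g),\qquad P:=C\big[(N/\|v\|_1^2)^{1-r}+\sqrt D\,t\big]\le C\sqrt D\,\Gamma. \tag{5.5}$$

Let $\tilde v$ minimize $\Phi$, and let $p=v'-\tilde v$. Then $\|p\|_*^2=\theta\langle\sigma,p\rangle$, so $\|p\|_*^2\le P$. By (2.4),
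$$J(v')-J(v)\le\Phi(v')-\Phi(v)=\|p\|_*^2-\|v-\tilde v\|_*^2\le2\|p\|_*^2-\tfrac12\|v'-v\|_*^2. \tag{5.6}$$
In particular $J(v')\le2D\Gamma$, and so $E(v')\le4D\Gamma$. If $t=1$, (5.3) gives $\|h'\|_{(s)}\le B$. If $t>1$, then $\|\xi\|_\infty<B$. Thus
$$\min\{\|h'\|_{(s)},\|\xi\|_\infty\}\le B. \tag{5.7}$$

*Step 4: a dichotomy.* We claim that
$$J(v')\le D\Gamma/600\qquad\text{or}\qquad J(v')\le J(v)-D\Gamma/(4B), \tag{5.8}$$
and that the first alternative holds whenever the step passes the test (2.2).

Test the optimality condition for $v'$ against $h'$. This gives
$$q(h')=F+\beta\langle\bar z,Ah'\rangle+\theta\langle\sigma,h'\rangle,\qquad F=-\sum_{i\in S}w_iv_i'h_i' .$$
By (5.1) and (5.5), $q(h')\le2F+2sB+2P$. If $F\le2\sqrt D\,\Gamma$, then (2.5) yields
$$E(v')\le10^{-4}E(v)+Cq(h')+2sB\le2\cdot10^{-4}D\Gamma+C\sqrt D\,\Gamma\le D\Gamma/1000,$$
and the first alternative follows from (5.4).

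Let $S_+$ consist of the indices contributing positively to $F$. For these, $v_i'$ lies between $0$ and $\xi_i$, so $|h_i'|\le|\xi_i|$. By (5.7), $\|h'_{S_+}\|_2\le\sqrt sB$. Put $d=\|v'-v\|_w$, and consider three cases.

*Case 1: $d^2\le Dts$.* This includes every step passing (2.2). By (2.3), $w_i|v_i'|\le1+\sqrt{w_i}|v_i'-v_i|$. Hence $F\le(\sqrt s+d)\sqrt sB\le2\sqrt D\,\Gamma$.

*Case 2: $\|v\|_1^2<N$.* Then $\|\xi\|_\infty<2\sqrt N$, so (5.2) gives $1/\beta\le c$. Thus $\|Ah\|_2^2\le6cD\Gamma$. By (2.6),
$$\|h_S\|_2\le2\mu\sqrt{sN}+3\|Ah\|_2\le2c\sqrt B+3\sqrt{6cD\Gamma}\le\sqrt\Gamma .$$
Since $v_i'=v_i-h_i+h_i'$, we have $-w_iv_i'h_i'\le|h_i'|+h_i^2/4$. Summing over $S_+$ gives $F\le sB+\Gamma/4\le2\sqrt D\,\Gamma$.

*Case 3: $d^2>Dts$ and $\|v\|_1^2\ge N$.* Now $P\le C\sqrt D\,t$. By (5.6), $J(v')-J(v)\le-Dts/4$, which is the second alternative.

*Step 5: $v'$ is good.* By (5.8), only the lower bound on $\|v'\|_1$ remains. Under the second alternative of (5.2), we have $t=1$ and $\|h'\|_\infty\le\sqrt sB\le\|\xi\|_\infty/2$, which suffices.

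Under the first alternative, use the normal equation
$$A^\top Av'+\beta^{-1}(\operatorname{diag}w)v'=A^\top(A\xi+\bar z)+\beta^{-1}\theta\sigma .$$
The left side has sup norm at most $(1+c)\|v'\|_1$. On the right, $\|A^\top(A\xi+\bar z)\|_\infty\ge(1-2c)\|\xi\|_\infty$. Also $2\lambda\le c(B\eta_*)^{2-r}\le c\|x\|_\infty^{2-r}$, so
$$\theta/\beta\le2\lambda\|x\|_\infty^{r-2}\|\xi\|_\infty\le c\|\xi\|_\infty.$$
Hence $\|v'\|_1\ge\|\xi\|_\infty/2$.

*Step 6: induction over the stages.* From $A^\top Ax^0=A^\top y$ we get, as in Step 5, $\|x^0\|_1\ge\|x\|_\infty/2$. In particular $\eta_0\ge\|x\|_\infty/(2\sqrt N)\ge\eta_*$. Since $\|x^0\|_2\le\eta_0$ and $\|Ax^0-y\|_2\le\|z\|_2$, the initial point has $E\le1+sB$. It is therefore good.

If a stage starts at a good point, all its iterates are good. By (5.8) and $M\ge4B$, it can end only with $J\le D\Gamma/600$, and hence with $E\le D\Gamma/300$. On passing to the next level, $E$ grows by a factor of at most $10$ and $\Gamma$ shrinks by a factor of at most $10$. If the new level is at least $\eta_*$, (5.4) shows that the new stage starts at a good point.

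For $\eta\le\|x\|_\infty/B$ we have $t=1$. So (5.3) with $\tau=2D$ proves (3.1).

Every stage ends if $M<\infty$. If $\alpha=0$, then $p=0$, and (5.4) and (5.6) show that $\sum\|v'-v\|_w^2$ is finite within a stage. Good points are bounded by (5.3), so their weights are bounded below, and (2.2) is eventually passed. This proves (a) and the existence of the level in (b).

That level is at most $\|x\|_\infty/B$. Let $g=x^k-x$, and let $T$ be the set retained by $H_s(x^k)$. Since $\|x^k_{S\setminus T}\|_2\le\|x^k_{T\setminus S}\|_2=\|g_{T\setminus S}\|_2$,
$$\|H_s(x^k)-x\|_2\le\|g_T\|_2+\|g_{S\setminus T}\|_2+\|g_{T\setminus S}\|_2\le3\sqrt sB\eta_k\le10\epsilon/\sqrt c .\qquad\square$$

**Proof of Theorem 3.2.** Take the matrix of Section 4. Let $x$ equal $1$ on $S_0$, a large number $X>1000$ on the spike, and $0$ elsewhere. The spike serves to make the linear term in (2.1) small.

Take $\chi,\tau_0,H$ from Lemma 2.3. Choose $\underline\eta\in(0,1]$ with $2(H+1)\underline\eta^{1-r}\le1/4$, and put $\Delta=\omega(2/\underline\eta)\underline\eta^2$. Set
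$$\zeta=\min\{\tau_0,\ 10^{-5}\underline\eta,\ \Delta/24\},\qquad M_0=7+\lceil6n/\Delta\rceil .$$
We take $X$ large and $\lambda_0\le1/8$ small, depending only on these quantities and on $A$ and $r$.

*Step 1: comparison with the ladder.* The spike is orthogonal to the other columns, so (2.1) separates. Let $\theta=\frac\alpha2\|x^k\|_1^{r-1}$. The spike coordinate starts at $X$. If it is at least $X/2$, its weight in (2.1) and $2\theta$ are both at most $1$. Its next value is then at least $(X-\lambda)/(1+2\lambda)\ge X/2$.

Let $v^k$ be $x^k$ with the spike coordinate set to zero. By Lemma 4.1, and since $\mathcal V$ is closed under taking signs, every $v^k$ lies in $\mathcal V$. For $k=0$ and for $\lambda=0$, this follows by the limit used in Lemma 4.2. We have shown that
$$\theta\le\tfrac12\min\{(X/2)^{r-1},\|v^k\|_1^{r-1}\}. \tag{5.9}$$

For one step write $v=v^k$, $v'=v^{k+1}$, $\eta=\eta_k$ and
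$$w_l=\omega(v_l/\eta),\qquad\hat v=L_wy_0,\qquad R=\|\hat v\|_w^2.$$
Comparison with $\mathbf 1_{S_0}$ gives $R\le n$. Among vectors vanishing on the spike, $v'$ minimizes $G(g)-2\theta\langle\sigma,g\rangle$, where
$$G(g)=\eta^{r-2}\|g\|_w^2+\|Ag-y_0\|_2^2/(2\lambda).$$
The minimizer $\tilde v$ of $G$ satisfies $\tilde v=L_wA\tilde v$ and $\|A\tilde v-y_0\|_2^2\le2\lambda\eta^{r-2}R$. The difference $p=v'-\tilde v$ satisfies $\eta^{r-2}\|p\|_w^2\le\theta\|p\|_1$. By Cauchy–Schwarz, $\|p\|_1\le\theta\eta^{2-r}\sum_l w_l^{-1}$. Lemma 2.3(i) now gives
$$\|v'-\hat v\|_1\le\chi\sqrt{2\lambda\eta^{r-2}R}+\theta\big(N\eta^{2-r}+\|v\|_1^{2-r}\big). \tag{5.10}$$

*Step 2: large levels.* Suppose that $\eta\ge1$ and $\chi\sqrt{2\lambda_0n}\le1$. By (5.9), (5.10) and $\|\hat v\|_1\le N$,
$$\|v'\|_1\le3N\eta^2+\tfrac12\|v\|_1 .$$
A stage starting with $\|v\|_1\le70N\eta^2$ keeps this bound. It can end only with $\|v'\|_1\le7N\eta^2$, because either it has lasted at least seven steps, or (2.2) gives $\|v\|_1\le\|v'\|_1+\sqrt N\eta/100$. Lemma 4.2 with $v=0$ gives $\|v^0\|_1\le N$. By induction, $\|v^k\|_1\le70N\eta_k^2$ at all levels $\eta_k\ge1$.

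We have $\eta_0\ge X>1000$. If the level never falls to $1000$ or below, (3.2) is vacuous. Otherwise let $k_0$ be the first index with $\eta_{k_0}\le1000$, so that $\eta_{k_0}>300$. For large $X$ and small $\lambda_0$,
$$\|v'-\hat v\|_1\le\zeta\qquad\text{at every step }k\ge k_0. \tag{5.11}$$
Indeed, (5.9) and (5.10) give this as long as $\|v\|_1\le7\cdot10^7N$ and $\eta^{r-2}R\le\max\{n,H\}$. Both bounds hold at $k_0$. At each later step, the previous instance of (5.11) puts $v$ within $\ell_1$ distance $\zeta$ of a point $\bar v\in[0,1]^N$ with $A\bar v=y_0$. Both bounds then hold again, by Lemma 2.3(ii). In particular,
$$R\le H\eta^{2-r}\qquad(k>k_0). \tag{5.12}$$

*Step 3: intermediate levels.* Let $\underline\eta\le\eta\le100$, so that $k>k_0$. On $[-2,2]^N$, both $\Psi_\eta$ and $\|\cdot\|_w^2$ are 4-Lipschitz for the $\ell_1$ norm. From $\|\bar v\|_w^2=R+\|\bar v-\hat v\|_w^2$ we get
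$$R\le\|v\|_w^2-\|v-\hat v\|_w^2+8\zeta.$$
Together with (2.3), (2.4) and (5.11), this yields
$$R\le\Psi_\eta(v)+8\zeta,\qquad\Psi_\eta(v')\le\Psi_\eta(v)-\|v-\hat v\|_w^2+12\zeta. \tag{5.13}$$

Call the step *short* if $\|\hat v-v\|_\infty\le\eta$. Every step passing (2.2) is short, and so is every step with $\eta\ge2$. After a short step, Lemma 4.2 gives
$$\Psi_\eta(v')\le n\eta/40+4\zeta\le n\eta/35.$$
Any other step has $\|v-\hat v\|_w^2\ge\Delta$, so it lowers $\Psi_\eta$ by at least $\Delta/2$.

The last level above $30$ is at most $100$, so its stage ends with $\Psi_\eta\le n\eta/35$. Since $\Psi_\eta$ is nondecreasing in $\eta$ and $\sqrt{10}/35<1/10$, the next stage starts with $\Psi_\eta\le n\eta/10$ at its own level.

Now consider a stage of level $\eta\in[\underline\eta,30]$ that starts with $\Psi_\eta\le n\eta/10\le3n$. It keeps this bound. Since $M\Delta/2>3n$, it cannot end without a short step, and after such a step $\Psi_\eta\le n\eta/35$ persists. By induction and (5.13),
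$$R\le n\eta/10+8\zeta\qquad(\underline\eta\le\eta\le30). \tag{5.14}$$

*Step 4: the signal block stays small.* Let $u,u'$ be the values of $v,v'$ on $S_0$. Testing the optimality condition for $v'$ against $\mathbf 1_{S_0}-v'$ gives
$$n\eta^{r-2}\omega(u/\eta)\,u'=G(v')+\theta\langle\sigma,\mathbf 1_{S_0}-v'\rangle .$$
Comparison with $\hat v$ gives $0\le G(v')\le\eta^{r-2}R+2\theta\zeta$. Also $\|\mathbf 1_{S_0}-v'\|_1\le N+1$. Take $X$ so large that $\theta(N+3)\le\zeta$. If $|u|\le\eta$, then $\omega(u/\eta)\ge1/2$, and therefore
$$|u'|\le\frac2n\big(R+\zeta\eta^{2-r}\big).$$
For $\underline\eta\le\eta\le30$, (5.14) bounds this by $\eta/5+1816\zeta\le\eta/4$. For $\eta<\underline\eta$, (5.12) bounds it by $2(H+1)\eta^{2-r}\le\eta/4$. In both cases $|u'|\le\eta_{k+1}$.

The first level not exceeding $30$ is greater than $9$, and there $|u|\le2\le\eta$. Induction proves (3.2).

Finally, if $x^k$ converged to $x$, the test (2.2) would force every stage to end. Then $\eta_k\to0$, and (3.2) would contradict $x_i=1$ on $S_0$. □

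## 6. Conclusion

For $0<r<1$, $s\ge2$, large $N/s$ and the weights allowed in [8], the algorithm of Definition 2.1 with a large cap has a coherence threshold of order $s^{-1}(s/N)^{(1-r)/(3-2r)}$. The guarantee of [8] for global minimizers therefore extends to this algorithm, for exact data or small noise, up to $N\asymp s^{(3-r)/r}$ and no further. It remains open whether the same order is sufficient for $N^{-r/2}<\alpha\le1$, and whether a different smoothing rule can attain a better exponent.
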